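# The limits of risk aversion in partially observable multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost-to-go function of a risk-neutral partially observable multistage stochastic program is convex in the physical state and concave in the belief. We replace the expectation over each observation by a law-invariant convex risk measure and prove a dichotomy. For entropic measures, including the expectation and the worst case, the saddle property survives. For every other measure, problems without controls approximate any continuous function of the belief, given enough stages. If such a measure is coherent, saddle-cut stochastic dual dynamic programming can close its gap at a policy that is far from optimal. Moreover, approximating stopping problems with $m$ candidate distributions then has accuracy exponent exactly $m-1$, assuming the strong exponential time hypothesis.

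*Keywords:* Bayesian, lower bound, partially observable, risk measure, stochastic dual dynamic programming

## 1. Introduction

Stochastic dual dynamic programming (SDDP) [1] solves multistage problems by exploiting the shape of the cost-to-go function. Dowson, Morton and Pagnoncelli [2] extend the method to an agent who learns which of several candidate distributions generates the data. They prove that the cost-to-go function is convex in the physical state and concave in the belief. Their algorithm uses cuts in the first argument and interpolation in the second.

In fully observable models, SDDP continues to work when the expectation gives way to a coherent or convex risk measure [3, 4]. Section 2 of [2] mentions the coherent option before partial observability is introduced, but the saddle theorem and the algorithm are given only for expectations. We determine how far these two results extend.

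Nested risk measures with Bayesian beliefs have been studied in Markov decision processes. Fan and Ruszczyński [5] derive dynamic programming equations, Ahmadi et al. [6] design controllers, and Pariente and Indelman [7] analyze sampling methods for nested conditional value-at-risk (CVaR). Exponential utility is the classical well-behaved case; see [8].

The closest results to ours single out entropic measures for a different reason. Kupper and Schachermayer [9] show that they are essentially the only dynamic risk measures that are both law invariant and time consistent, and Lacker [10] gives a dual version. In decision theory, Grant et al. [11] link curvature in probabilities to preference for information, and Li [12] shows that recursive ambiguity-averse agents can prefer ignorance. These works suggest that concavity can fail. To our knowledge, they leave open what structure remains and what its loss costs computationally.

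We prove three things for law-invariant measures:

1. A convex risk measure is either entropic or yields cost-to-go functions that are dense among all continuous functions of the belief (Theorem 1). In the second case, no shape property that is closed under uniform limits can replace concavity over all horizons.
2. For a coherent measure other than the expectation and the worst case, this happens even with total cost in $[0,1]$ (Theorem 2), and the saddle-cut algorithm can certify a bad policy (Theorem 3).
3. For the same coherent measures and $m$ candidates, an $\varepsilon$-approximation can require order $\varepsilon^{-(m-1)}$ concave pieces, which doubles the risk-neutral exponent. For stopping problems, $m-1$ is also the optimal running-time exponent under the strong exponential time hypothesis (SETH) (Theorem 4).

Section 2 sets up the model, and Section 3 proves the dichotomy. Section 4 treats coherent measures, and Section 5 gives the consequences for algorithms. Section 6 works a two-stage example by hand.

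## 2. Risk-averse policy graphs

We use the policy graphs of [2] under assumptions (A1)–(A6) of that paper. The graph is finite and acyclic, the noise has finite support and is seen before the control is chosen, and the stage problems are feasible and bounded linear programs. The agent observes which *ambiguity set* contains the current node. We take the graph to be staged: each ambiguity set lies in one stage, edges lead to the next stage, and termination is a move to a leaf.

Write $\Delta_m$ for the probability simplex in $\mathbb R^m$, $e_i$ for its vertices, and $e$ for the vector of ones.

**Definition 1.** A *risk measure* $\mathbb F$ assigns to each finitely supported random cost a real number that depends only on its law. It is monotone and convex, with $\mathbb F[0]=0$ and $\mathbb F[X+t]=\mathbb F[X]+t$ for constants $t$. It is *coherent* if it is also positively homogeneous. It is *entropic* if
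$$\mathbb F[X]=\gamma^{-1}\log\mathbb E[e^{\gamma X}]$$
for some $\gamma\in[0,\infty]$, where $\gamma=0$ means the expectation and $\gamma=\infty$ means the worst case.

Let $F(c;p)$ be the risk of a cost equal to $c_\omega$ with probability $p_\omega$. It is 1-Lipschitz in $c$ for the maximum norm.

From an ambiguity set $A$, an *outcome* $o=(A',\omega)$ consists of the next set and its noise. Let $(M_o)_{ji}$ be the probability of moving from $i\in A$ to $j\in A'$ and seeing $\omega$. Given a belief $b$, the outcome has probability $p_o(b)=e^\top M_ob$, and the updated belief is $B_o(b)=M_ob/p_o(b)$.

**Definition 2.** The *risk-averse cost-to-go function* is zero at leaves. Elsewhere,
$$
\begin{aligned}
\mathcal V_A(x,b)&=F\big((V_o(x,B_o(b)))_o;\ p(b)\big),\\
V_o(x,b')&=\inf_{u,x'}\ \{C_{A'}(x,u,\omega)+\mathcal V_{A'}(x',b')\}.
\end{aligned}\tag{1}
$$
The infimum is over feasible controls and outgoing states, and outcomes of probability zero are omitted.

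For $\mathbb F=\mathbb E$, this is the model of [2].

**Definition 3.** In a *candidate model*, each ambiguity set has nodes labeled $1,\dots,m$, and the hidden label never changes. Its *value* $v(b)$ is the cost-to-go at the initial set, with $x=1$ if there is a physical state. A *chain* is a candidate model with one ambiguity set per stage, strictly positive noise probabilities, and neither a physical state nor controls.

Thus a chain has stagewise-independent candidates and total cost $\sum_tc_t(\omega_t)$. For $y\in\mathbb R^m$, define
$$\Lambda_y(b)=\log\sum_ib_ie^{y_i},\qquad (\Psi_yb)_i=b_ie^{y_i-\Lambda_y(b)}.$$
An outcome with log-likelihood vector $y$ updates $b$ to $\Psi_yb$. We have $\Psi_y\Psi_z=\Psi_{y+z}$ and $\Lambda_{-y}\circ\Psi_y=-\Lambda_y$.

The first lemma collects standard consequences of law invariance.

**Lemma 1.** *Let $\mathbb F$ be a risk measure.*

*(a) If $I$ is Bernoulli with rational mean $\theta$ and independent of $X$, then $\mathbb F[\theta X]\le\mathbb F[IX]$.*

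*(b) If $p\ge\theta p'$ with $\theta\in[0,1]$, then $F(c;p')\le F(c;p)+(1-\theta)(\max c-\min c)$. In particular, $F$ is locally Lipschitz in $(c,p)$ where $p>0$.*

*(c) $\mathbb F\ge\mathbb E$.*

*Proof.* (a) Write $\theta=k/N$. Realize $I$ as the indicator of $k$ points in a uniform cyclic group of order $N$, independent of $X$. The $N$ cyclic shifts of $IX$ have the same law and average to $\theta X$. Apply convexity.

(b) We may assume that $\min c=0$ and, by approximation from below, that $\theta$ is rational. Let $X$ have law $(c;p')$. The law $(c;p)$ stochastically dominates that of $IX$, so
$$F(c;p)\ge\mathbb F[IX]\ge\mathbb F[\theta X]\ge\mathbb F[X]-(1-\theta)\max c.$$

(c) If the probabilities are rational, realize $X$ on a uniform cyclic group and average its shifts. The general case follows from (b). □

## 3. Dependence on the belief state

An observation affects (1) in two ways: it moves the belief, and its probabilities depend on the belief. We measure the two effects separately.

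**Definition 4.** Suppose that $F$ is differentiable at $(c,p)$, where $p>0$ varies within a simplex. For a direction $d$ with $e^\top d=0$, put
$$a=\frac{d}{dh}F(c+h\,d/p;\ p)\Big|_{h=0},\qquad s=\frac{d}{dh}F(c;\ p+hd)\Big|_{h=0},$$
where $d/p$ is taken componentwise. We call $(a,s)$ a *response pair*. Let $\mathcal R\subseteq\mathbb R^2$ contain all response pairs, for all numbers of outcomes.

By Lemma 1 and Rademacher's theorem, $F$ is differentiable almost everywhere. The set $\mathcal R$ is closed under multiplication by real scalars.

**Lemma 2.** *If $\mathcal R$ lies in a line through the origin, then $\mathbb F$ is entropic.*

*Proof.* We use the following fact. If a locally Lipschitz function on a product of open convex sets has derivative zero almost everywhere in one argument, then it does not depend on that argument.

Suppose that $a=0$ throughout $\mathcal R$. Then $\nabla_cF$ is proportional to $p$ almost everywhere. Its entries sum to one, so it equals $p$. Hence $F(c;p)-p^\top c$ does not depend on $c$, and $\mathbb F=\mathbb E$.

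Otherwise, $s=\kappa a$ throughout $\mathcal R$ for some $\kappa$. Set
$$G(y,p)=F(y-\kappa\log p;\ p).$$
This change of variables is a diffeomorphism. The derivative of $G$ in $p$ along $d$ is therefore $s-\kappa a=0$ almost everywhere, so $G$ does not depend on $p$.

If $\kappa=0$, then $F(c;p)=F(c;p')\ge p'^\top c$ for every $p'>0$. Thus $F(c;p)=\max c$.

If $\kappa\ne0$, take $y=c+\kappa\log p$ and let $p'$ be proportional to $e^{y/\kappa}$. The vector $y-\kappa\log p'$ is constant, and
$$F(c;p)=G(y,p')=\kappa\log\sum_\omega p_\omega e^{c_\omega/\kappa}.$$
Lemma 1(c) forces $\kappa>0$. □

We next compute the effect of many weakly informative stages. Fix a response pair $(a,s)$ with data $(c,p,d)$, and fix $y\in\mathbb R^m$. For large $N$, consider a stage with cost $c_\omega-F(c;p)$ in which candidate $i$ has distribution $p+y_id/N$. Placing this stage before a chain of value $U$ gives the value
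$$(\mathcal B_NU)(b)=F\Big(\big(c_\omega+U(B_\omega(b))\big)_\omega;\ p+\frac{y^\top b}{N}d\Big)-F(c;p).$$

**Lemma 3.** *For every $U\in C(\Delta_m)$, the functions $(\mathcal B_N)^NU$ converge uniformly, as $N\to\infty$, to*
$$(S_yU)(b)=U(\Psi_{ay}b)+s\int_0^1y^\top\Psi_{\tau ay}b\,d\tau.\tag{2}$$

*Proof.* Both operators are nonexpansive in the uniform norm, so we may assume that $U$ is a polynomial. Put
$$U_\tau=S_{\tau y}U,\qquad D_\tau(b)=\frac{d}{dh}U_\tau(\Psi_{hy}b)\Big|_{h=0}.$$
The identity $U_{\tau+h}=S_{hy}U_\tau$ gives
$$\partial_\tau U_\tau(b)=aD_\tau(b)+s\,y^\top b.$$

All error terms below are uniform in $\tau\in[0,1]$ and $b\in\Delta_m$. We have $B_\omega(b)=\Psi_zb$ with $z_i=\log(1+y_id_\omega/(Np_\omega))$. Therefore
$$U_\tau(B_\omega(b))=U_\tau(b)+\frac{d_\omega}{Np_\omega}D_\tau(b)+O(N^{-2}).$$
Take the constant $U_\tau(b)$ outside $F$, and use differentiability at the single point $(c,p)$. This yields
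$$(\mathcal B_NU_\tau)(b)=U_\tau(b)+\frac{aD_\tau(b)+s\,y^\top b}{N}+o(1/N)=U_{\tau+1/N}(b)+o(1/N).$$
By nonexpansiveness, the total error after $N$ steps is $o(1)$. □

If $\mathbb F$ is not entropic, Lemma 2 supplies two different ways of moving the belief. We move it out in one way and back in the other, and a nonzero cost remains. This device is borrowed from commutator arguments in geometric control.

**Theorem 1.** *Let $\mathbb F$ be a risk measure in the sense of Definition 1.*

*(i) If $\mathbb F$ is entropic, then every function $\mathcal V_A$ in (1) is convex in $x$ and concave in $b$.*

*(ii) Otherwise, there is a constant $K$, depending only on $\mathbb F$, with the following property. For every $m\ge2$, $h\in C(\Delta_m)$ and $\varepsilon>0$, some chain has value $v$ with $\|v-h\|_\infty\le\varepsilon$. Each of its stages has at most $K$ outcomes and costs in $[-K,K]$.*

*Proof.* Part (i) follows the classical argument. Convexity in $x$ holds by induction, because $\mathbb F$ is convex and monotone and neither $p(b)$ nor $B_o(b)$ depends on $x$.

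For concavity, the case $\gamma=0$ is Theorem 1 of [2]. For $0<\gamma<\infty$, extend $W_A=e^{\gamma\mathcal V_A}$ to be positively homogeneous in $b$. Then
$$W_A(x,b)=\sum_o\inf_{u,x'}e^{\gamma C_{A'}(x,u,\omega)}\,W_{A'}(x',M_ob).$$
By induction $W_A$ is concave in $b$, and so is its logarithm. For $\gamma=\infty$, induction shows that $\mathcal V_A(x,b)$ is a nondecreasing function of the support of $b$. Such a function is concave.

For part (ii), Lemma 2 gives two linearly independent response pairs. After scaling, the first is $(1,s_1)$. The second is either $(1,s_2)$ with $s_2\ne s_1$, or $(0,1)$. Let $S_y$ and $S'_y$ be their operators (2). Integration gives
$$S_yU=U\circ\Psi_y+s_1\Lambda_y.$$

Let $\mathcal C\subseteq C(\Delta_m)$ be the closure of the values of chains built from these two types of stage, with any $y$ and $N$. The two types determine $K$. The set $\mathcal C$ contains zero, and by Lemma 3 it is mapped into itself by every $S_y$ and $S'_y$. Hence
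$$\Gamma=\{f\in C(\Delta_m):\mathcal C+f=\mathcal C\}$$
is a closed additive group contained in $\mathcal C$.

We claim that there is $\sigma\ne0$ with $\sigma\Lambda_y\in\Gamma$ for all $y$. If the second pair is $(1,s_2)$, then
$$S_yS'_{-y}U=U+(s_1-s_2)\Lambda_y.$$
Exchanging $S$ and $S'$ reverses the sign, so $\sigma=s_1-s_2$ works. If the second pair is $(0,1)$, then
$$(S_yS'_zS_{-y}U)(b)=U(b)+z^\top\Psi_yb$$
for all $y$ and $z$. Thus every function $z^\top\Psi_yb$ is in $\Gamma$. The Riemann sums $\sum_{k=1}^N(y/N)^\top\Psi_{ky/N}b$ converge uniformly to $\Lambda_y(b)$, so $\sigma=1$ works.

Fix $z\in\mathbb R^m$ and take $y_i=\log(1+tz_i)$. The claim shows that $f_t(b)=\sigma\log(1+tz^\top b)$ belongs to $\Gamma$ for small $t$. For each $k\ge1$, so does
$$\sum_{j=0}^k(-1)^{k-j}\binom kjf_{jt}(b)=\sigma(-1)^{k-1}(k-1)!\,t^k(z^\top b)^k+O(t^{k+1}).$$
Multiply by the integer $\lfloor\lambda/t^k\rfloor$, where $\lambda\in\mathbb R$, and let $t\downarrow0$. It follows that $\Gamma$ contains every real multiple of $(z^\top b)^k$.

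Sums of these functions give all polynomials on $\Delta_m$, with constants obtained from $z=e$. Polynomials are dense, so $\mathcal C=C(\Delta_m)$. □

**Remark 1.** One could instead apply $\mathbb F$ under each candidate and then average, replacing $F(\cdot\,;p(b))$ by $\sum_ib_iF(\cdot\,;p(e_i))$. The first-order expansion in Lemma 3 is unchanged, so part (ii) also holds for that model.

## 4. Coherent risk measures

The chains in Theorem 1 can be long, so their total cost can have a range much larger than that of $h$. For coherent measures we remove this feature by allowing several ambiguity sets per stage.

Throughout Sections 4 and 5, we fix $m\ge2$ and assume:

(C) $\mathbb F$ is coherent and is neither the expectation nor the worst case.

This includes every mixture of the expectation and CVaR that puts positive weight on a CVaR with tail probability in $(0,1)$.

Let $g(p)$ be the risk of a Bernoulli cost with mean $p$. The function $g$ is nondecreasing, $g(p)\ge p$, and
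$$F\big((v_1,v_0);(p,1-p)\big)=g(p)v_1+(1-g(p))v_0\qquad\text{if }v_1\ge v_0.\tag{3}$$

**Lemma 4.** *Assume (C). Then $g(1/2)>1/2$. There is also a rational $p_0\in(0,1/m]$ such that $w=g(p_0)\in(0,1)$ and, for $0\le p\le p'\le p_0$,*
$$g(p')-g(p)\ge(1-w)(p'-p),\qquad w-g(p)\le1-p/p_0.\tag{4}$$

*Proof.* Suppose that $g(1/2)=1/2$, so that a fair random sign has zero risk. On a uniform space of even size, every mean-zero vector is a nonnegative combination of vectors $e_i-e_j$. Each of these is the average of two balanced sign vectors. Sublinearity gives $\mathbb F\le\mathbb E$ for rational probabilities. Lemma 1 then gives $\mathbb F=\mathbb E$, contrary to (C).

If $g=1$ on $(0,1]$, then monotonicity and (3) make $\mathbb F$ the worst case. Hence $p_0$ exists.

Apply Lemma 1(a) to the negative of a Bernoulli variable with mean $1-p$, taking $\theta=(1-p')/(1-p)$. We obtain
$$1-g(p')\le\theta\,(1-g(p)),$$
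first for rational $\theta$ and then by continuity. This implies the first inequality in (4). The second is Lemma 1(b) with $\theta=p/p_0$. □

Because $g(1/2)>1/2$, nested risk can steer a nearly fair random walk toward its more costly endpoint. If the steps are informative, it also steers the belief.

**Lemma 5.** *Assume (C). Let two candidate models, which may share nodes, have values $u^+,u^-\ge0$. Given a label $i$, $y\in\mathbb R$ and $\delta\in(0,1)$, we can place stages without costs or controls before them so that the resulting value satisfies*
$$(1-\delta)\bar u\le v\le\bar u,\qquad \bar u(b)=\max\{u^+(\Psi_{ye_i}b),\ u^-(\Psi_{-ye_i}b)\}.$$
*The number of added ambiguity sets is $O\big((1+|y|+\log(1/\delta))^2\big)$.*

*Proof.* Fix a rational $\xi>0$ with $g(1/2)\ge1/2+4\xi$. Take the least positive integer $k$ with $k\ge|y|/(4\xi)$ and $2e^{-4\xi k}\le\delta$, and put $N=\lceil k/\xi\rceil$.

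The new ambiguity sets record the time and position of a walk that starts at zero and takes steps $\pm1$. It moves up with probability $r=1/(1+e^{-y/k})$ under candidate $i$, and with probability $1-r$ under the others. It is absorbed at $\pm k$. After $N$ steps, positions $\pm k$ lead to the models with values $u^\pm$. All other positions lead to a leaf with zero cost.

At position $j$, the belief is $\Psi_{jye_i/k}b$, whatever the path. This proves $v\le\bar u$.

Before absorption, the agent's probability $p$ of an upward step satisfies $|p-1/2|\le\xi$. Put $q=1/2+2\xi$. Lemma 1(b), with $\theta=1-2\xi$, gives $p\le q\le g(p)$. Consequently, each risk evaluation is at least
$$qv_{\rm up}+(1-q)v_{\rm down}.$$
This follows from (3) if $v_{\rm up}\ge v_{\rm down}$, and from $\mathbb F\ge\mathbb E$ otherwise.

Thus $v(b)$ is at least $u^+(\Psi_{ye_i}b)$ times the probability that a walk with upward probability $q$ is absorbed at $k$ by time $N$. The unabsorbed walk ever reaches $-k$ with probability $((1-q)/q)^k\le e^{-4\xi k}$. Its mean at time $N$ is $4\xi N$, so Hoeffding's inequality bounds the probability that it is then below $k$ by $e^{-9\xi^2N/2}\le e^{-4\xi k}$.

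Hence $v(b)\ge(1-\delta)u^+(\Psi_{ye_i}b)$. The argument for $u^-$ is symmetric. □

We call this construction a *choice* when $y=0$ and a *shift* when $u^-=0$. When several are combined, we insert idle stages so that paths that meet have equal length. By monotonicity and homogeneity, the factors $1-\delta$ multiply along a path.

**Theorem 2.** *Assume (C). For every continuous $h:\Delta_m\to[0,1]$ and $\varepsilon>0$, some candidate model without controls has $\|v-h\|_\infty\le\varepsilon$. Its only cost is a terminal cost in $[0,1]$.*

*Proof.* Fix $\beta\in\Delta_m$, a label $j$, and small $\eta,\delta>0$. We first build a test of $b_j$ that leaves the belief unchanged. It is placed before a model with value $u\in[0,1]$.

The test has $n$ rounds. In each round, a signal occurs with probability $p_0$ under candidate $j$ and $p_0/2$ under the others. Either outcome updates the belief by a map $\Psi_{ye_j}$, which we undo with a shift. The ambiguity sets count the signals. If the final count is at least $n\tau$, the process enters the given model. Otherwise it ends at zero cost.

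If the shifts had no loss, the value after each round would be nondecreasing in the count. By (3) and backward induction, the initial value would be
$$u(b)\cdot\mathbb P\big\{\mathrm{Bin}\big(n,\ g(p_0(1+b_j)/2)\big)\ge n\tau\big\}.$$
The actual value is at most this, and is within any desired factor of it if the shifts are accurate enough.

By (4), we can choose $\tau$ strictly between $g(p_0(1+\beta_j-2\eta)/2)$ and $g(p_0(1+\beta_j-\eta)/2)$. Choose $n$ large, and then choose the accuracy of the shifts. By Chebyshev's inequality, the value of the test is then:

- at most $u(b)$ for every $b$;
- at least $(1-\delta)u(b)$ if $b_j\ge\beta_j-\eta$; and
- at most $\delta$ if $b_j\le\beta_j-2\eta$.

Put the tests for $j=1,\dots,m$ in series, followed by the terminal cost $h(\beta)$. The resulting value $v_\beta$ is at most $h(\beta)$. It is at least $(1-\delta)^mh(\beta)$ if $\|b-\beta\|_\infty\le\eta$. It is at most $\delta$ unless $b\ge\beta-2\eta e$, which implies $\|b-\beta\|_\infty\le2m\eta$.

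Let $\beta$ range over a finite $\eta$-net of $\Delta_m$. By uniform continuity, $\max_\beta v_\beta$ is within $\varepsilon/2$ of $h$ when $\eta$ and $\delta$ are small. A tree of choices realizes this maximum to within $\varepsilon/2$. □

## 5. Solution methods

We first examine the saddle-cut method, which is Algorithm 3 of [2]. For a scalar state, it stores cuts $\alpha_k+\beta_kx$ at beliefs $b_k$ and uses the approximation
$$\overline{\mathcal V}_A(x,b)=\max\Big\{\sum_k\lambda_k\max(\alpha_k+\beta_kx,-M):\ \lambda\ge0,\ \sum_k\lambda_kb_k=b\Big\}.\tag{5}$$
It is initialized with the value $-M$ at each vertex, for large $M$. Each iteration samples an independent forward path and adds cuts along it.

We make the usual risk-averse change [3]. To form a cut, solve the successor subproblems at their updated beliefs. Then average their values and dual slopes using a subgradient $q$ of $F(\cdot\,;p(b))$ at the vector of values. By coherence, $q$ is a probability vector and $q^\top c\le F(c;p(b))$ for all $c$, with equality at that vector.

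**Theorem 3.** *Assume (C), and let $\varepsilon\in(0,1)$. There is a problem with two candidates, a scalar state and total cost in $[-1,1]$ whose optimal value is at most $\varepsilon$ and which has the following property. Almost surely, from some iteration onward, the algorithm's bound and the nested risk of its policy are equal, and both are at least $1-\varepsilon$.*

*Proof.* Put $\delta=\varepsilon/3$ and $\bar b=(1/2,1/2)$. Theorem 2, with $h(b)=|b_1-b_2|$, gives a model with $v(e_i)\ge1-\delta$ and $v(\bar b)\le\delta$. Add a state $x$ that passes through this model unchanged and multiplies its terminal cost.

Use the prior $\bar b$, and give the initial set the following noise and control:

- With probability $\delta$, the label $i$ is disclosed. Then $x'=1$ is forced, and the cost is $-v(e_i)$.
- Otherwise, the agent chooses $x'\in[0,1]$ and pays $\pi(1-x')$, where $\pi=1-2\delta$.

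Always taking $x'=1$ has nested risk at most $\delta$.

At a vertex $e_i$, formula (5) uses only cuts generated at $e_i$, and all later beliefs are also $e_i$. By induction, these cuts lie below the true cost-to-go for $x\in[0,2]$. That function is linear on this interval.

Almost surely, every path that starts with disclosure is sampled infinitely often, always with $x=1$. Backward induction shows that each set on these paths eventually has a cut at $e_i$ that is exact at $x=1$. An affine minorant of a linear function that touches it at an interior point equals it. Thus the initial set eventually holds both cuts $xv(e_i)$, and
$$\overline{\mathcal V}(x,\bar b)\ge x\,\frac{v(e_1)+v(e_2)}2\ge(1-\delta)x\qquad(x\ge0).$$

Every cut, at any belief, has a nonpositive intercept. Indeed, a new cut is a convex combination of affine minorants of successor values, and by induction those values are nonpositive at $x=0$. Hence $\overline{\mathcal V}(0,\bar b)=0$.

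Since $1-\delta>\pi$, the algorithm's unique decision without disclosure is now $x'=0$, with value $\pi$. After disclosure its value is zero. Both numbers are the true risks of these decisions. The bound and the policy's risk therefore equal
$$g(1-\delta)\,\pi\ge(1-\delta)(1-2\delta)\ge1-\varepsilon.\qquad\square$$

In particular, comparing the bound with an exact evaluation of the policy does not reveal the error.

We now ask what any replacement method must cost.

**Definition 5.** A *stopping problem* has a scalar state that starts at one. At each outcome, either $x'=x$ is forced or the agent chooses $x'\in[0,x]$. The cost is $c_ox+\tau_o(x-x')$, with $c_o,\tau_o\in[0,1]$.

By homogeneity, $\mathcal V_A(x,b)=xv_A(b)$. Where stopping is allowed, the agent takes the smaller of the price $\tau_o$ and the continuation value.

For $b>0$, define the log-odds vector $\ell\in\mathbb R^{m-1}$ by $\ell_i=\log(b_i/b_m)$. Constants below may depend on $m$ and $\mathbb F$.

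**Lemma 6.** *Assume (C). There is a stopping problem with $m$ candidates whose value $u\in[0,1]$ satisfies*
$$c_0\min(1,\|\ell\|_\infty)\le u^*-u(b)\le2\|\ell\|_\infty.$$
*Here $u^*$ is its value at the uniform belief, and $c_0\in(0,1]$ is a rational constant.*

*Proof.* At step $j=1,\dots,m$, the process enters branch $j$ with probability $p_0$ under every candidate. Otherwise it proceeds, ending at zero cost after step $m$.

On entering branch $j$, the agent pays $m-j$ and may stop at price $w$. An agent who continues pays one if a signal occurs. The signal has probability $mp_0$ under candidate $j$ and zero under the others. The value of the branch is therefore
$$m-j+\min\{w,\ g(mp_0b_j)\}.$$
Proceeding past step $j$ has value at most $m-j$. Thus (3) always gives the branch the weight $w$.

Divide all costs by $m$. Then
$$u^*-u(b)=\frac1m\sum_{j=1}^mw(1-w)^{j-1}\big(w-g(mp_0b_j)\big)_+.$$
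The upper bound follows from (4) and $mb_j\ge e^{-2\|\ell\|_\infty}$.

For the lower bound, put $t=\min(1,\|\ell\|_\infty)$. Since $\max b\ge(1+t)\min b$, some $j$ has $1-mb_j\ge t/(m+1)$. By (4), any positive rational $c_0\le w(1-w)^mp_0/(m(m+1))$ works. □

We use the following result of Abboud et al. [13]. Under SETH, for each $\eta>0$ there is $\eta'>0$ such that Subset Sum, with $n$ numbers and target $W$, cannot be solved in time $O(W^{1-\eta}2^{\eta'n})$. Below, $L$ denotes the input length of a problem with rational data.

**Theorem 4.** *Assume (C), and fix $m\ge2$.*

*(i) For every sufficiently small $\varepsilon$, there is a stopping problem with $m$ candidates and $O(\log^3(1/\varepsilon))$ nodes whose value $v$ has the following property. If $\|f-v\|_\infty\le\varepsilon$, and $\Delta_m$ is covered by $N$ convex sets on each of which $f$ is concave, then $N=\Omega(\varepsilon^{-(m-1)})$.*

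*(ii) Under SETH, for no $\eta>0$ can the value of every stopping problem with $m$ candidates be computed to within $\varepsilon$ in time $\mathrm{poly}(L)\,\varepsilon^{-(m-1)+\eta}$.*

*(iii) The value of every stopping problem with ambiguity sets of size at most $m$ can be computed to within $\varepsilon\in(0,1)$ using $\mathrm{poly}(L,\log(1/\varepsilon))\,\varepsilon^{-(m-1)}$ arithmetic operations and evaluations of $F$.*

*Proof.* Take vectors $y^1,\dots,y^n\in[-1,1]^{m-1}$. Before the problem of Lemma 6, insert one choice for each $j$. One branch is idle, and the other uses $m-1$ shifts to add $y^j$ to the log-odds. The branches then meet.

Use $\delta=\varepsilon/(nm)$ in Lemma 5. The resulting problem has $O(n\log^2(n/\varepsilon))$ nodes. With
$$\rho(\ell)=\min_{J\subseteq\{1,\dots,n\}}\Big\|\ell+\sum_{j\in J}y^j\Big\|_\infty,$$
its value satisfies
$$u^*-2\rho(\ell)-\varepsilon\ \le\ v(b)\ \le\ u^*-c_0\min(1,\rho(\ell)).\tag{6}$$

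(i) Choose the integer $r$ with $8\varepsilon/c_0\le2^{-r}<16\varepsilon/c_0$. Use the vectors $2^{-j}e_i$ for $1\le j\le r$ and $1\le i\le m-1$. Then $\rho$ vanishes on a grid of $2^{r(m-1)}$ points with spacing $2^{-r}$. At the corresponding beliefs, $f\ge u^*-2\varepsilon$.

Consider the segment in $\Delta_m$ between two of these beliefs. By continuity, it contains a belief whose log-odds are at distance exactly $2^{-r-1}$ from the first grid point. There $\rho=2^{-r-1}$, so (6) gives $f\le u^*-3\varepsilon$. A convex set on which $f$ is concave therefore contains at most one of the grid beliefs. Hence $N\ge(c_0/(16\varepsilon))^{m-1}$.

(ii) Suppose that such an algorithm exists; we may take $\eta<1$. Consider a Subset Sum instance with $n$ numbers, each at most the target $W$. Put $D=\lfloor W^{1/(m-1)}\rfloor+1$, and let $a^j\in\{0,\dots,D-1\}^{m-1}$ hold the base-$D$ digits of the $j$th number.

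A subset sums to $W$ exactly when its digit vectors sum to some
$$z\in\{0,\dots,nD-1\}^{m-1}\quad\text{with}\quad\sum_iz_iD^{i-1}=W.$$
Each $z_i$ is determined modulo $D$ by the preceding entries. We can therefore list these vectors, of which there are at most $n^{m-1}$.

For each $z$, apply the construction with
$$y^j=\frac{a^j}{nD},\qquad \ell=-\frac z{nD},\qquad \varepsilon=\frac{c_0}{20nD}.$$
Then $\rho=0$ if $z$ is attained, and $\rho\ge1/(nD)$ otherwise.

Replace the walk probabilities and the prior by rationals with $O(\log(nD))$ bits, so that $\rho$ changes by at most $\varepsilon$. By (6), $u^*-v\le3\varepsilon$ if $z$ is attained, and $u^*-v\ge19\varepsilon$ otherwise.

The only remaining datum that may be irrational is the stopping price $w/m$. It is the value of a one-stage problem, so the assumed algorithm supplies a short rational within $\varepsilon$ of it. This replacement changes all values by at most $\varepsilon$. The algorithm now estimates each of $v$ and $u^*$ to within $2\varepsilon$, which distinguishes the two cases.

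The total time is $\mathrm{poly}(n,\log W)\,W^{1-\eta/(m-1)}$. This contradicts [13].

(iii) We use logarithmic rounding and Hilbert's projective metric, a standard tool in filtering [14]. For beliefs with the same support, let
$$H(b,b')=\max_{i,j}\log\frac{b_ib'_j}{b_jb'_i},$$
where $i$ and $j$ range over that support. Nonnegative matrices preserve componentwise inequalities, so Bayesian updates do not increase $H$. Also, $p(b)\ge e^{-H(b,b')}p(b')$.

If the horizon is $T$, all values lie in $[0,T]$. Lemma 1(b) and induction give
$$|v_A(b)-v_A(b')|\le T^2H(b,b').$$

Put $\delta=\varepsilon/T^3$. After each update, divide the belief by its largest entry, round positive entries down to integer powers of $1+\delta$, and normalize. This moves the belief by at most $\delta$ in $H$. Dynamic programming on rounded beliefs therefore has total error at most $T^3\delta=\varepsilon$.

Each rounded belief is within $T\delta\le1$ in $H$ of the exact belief for the same history. A positive entry of an exact belief is at least the probability of some path, and hence at least $2^{-O(L)}$. So only $O((L/\delta)^{m-1})$ rounded beliefs occur at each ambiguity set. Since $T\le L$, the operation count follows. □

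For comparison, under the expectation the value of a stopping problem is concave and $O(T)$-Lipschitz. Dudley's theorem [15] approximates a convex body in the unit ball of $\mathbb R^m$ to Hausdorff error $\delta$ by a polytope with $O(\delta^{-(m-1)/2})$ facets. Thus $O((T/\varepsilon)^{(m-1)/2})$ affine pieces suffice. The horizon in Theorem 4(i) is polylogarithmic, so any fixed positive weight on CVaR doubles the exponent.

## 6. Demand swap example

Concavity can already fail in two stages, with the demand distributions used in Section 6 of [2]. Demand is 1 or 2, and the probability of 2 is $0.2$ under model A and $0.8$ under model B. A swap requires the agent to pay the first period's demand and receive the second period's demand.

Let $\mathbb F$ be the average of the expectation and the mean of the worst 20% of outcomes. Then $g(p)=(1+p)/2$ for $p\ge0.2$.

If $\beta$ is the belief in model B, high demand has probability $p=0.2+0.6\beta$. Let $p^+$ and $p^-$ be the corresponding probabilities after high and low first-period demand. Bayes' rule gives
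$$p^+=1-\frac{0.16}{p},\qquad pp^++(1-p)p^-=p.$$
By (3), the second-period risk is $-1-p^\pm/2$. Adding the first payment and applying (3) again yields
$$v=\frac{1+p}2\Big(1-\frac{p^+}2\Big)-\frac{1-p}2\cdot\frac{p^-}2=\frac14\Big(1+p+\frac{0.16}p\Big).$$

This function is strictly convex in the belief. It equals $0.5$ when either model is known and $0.455$ when the two are equally likely.

Suppose that an agent with the uniform belief can cancel the swap for a fee of $0.48$. Keeping the swap is optimal. However, once exact cuts have been generated at the two vertices, interpolation values the swap at no less than $0.5$, and the saddle-cut policy pays to cancel it.
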